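# When Is the Topology of a Mobile Network a Markov Chain? A Classification for Reversible Mobility and an Obstruction for Slow Planar Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for mobile networks are often analyzed under the hypothesis that the communication graph is a Markov chain. We ask which motions produce such a graph. The nodes move independently with a common stationary law. Each link is drawn with a probability that depends on the states of its ends and is positive when they are close. For reversible, mixing Markov motion, the graph on $n\ge4$ nodes is shown to be Markov if and only if it is i.i.d. in time or the network is *uniformly cellular*. The latter means that nodes hop symmetrically among equally likely cells and are linked exactly when they share a cell. If the motion is also sampled from a reversible continuous-time process and the link rule is not constant, three nodes suffice, and all other models have infinite Markov order. A second theorem needs neither reversibility nor Markov motion. Suppose that planar nodes are linked exactly within range $r$, move at most $r/10$ per step, and can make small moves and linger throughout a disc of radius larger than $r$. Then the graph on $n\ge5$ nodes has no finite Markov order. This covers the finely sampled random waypoint model.

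## 1 Introduction

Consider $n$ mobile nodes, and let $X_u(k)$ be the state of node $u$ at time $k$. The state is usually a position. Given the trajectories, the links of the communication graph $G_n(k)$ are drawn independently, over pairs and over time, with

$$\Pr\big(uv\in G_n(k)\mid\text{trajectories}\big)=W\big(X_u(k),X_v(k)\big).\tag{1}$$

The function $W$ can describe a communication range, independent link failures, or both. The problem is to decide for which motions and which $W$ the sequence $G_n(k)$ is a Markov chain.

The question comes from the work of Liao and Barooah [1] on clock synchronization from relative measurements. They model the graph as a Markov chain, so that the estimation error obeys a jump linear system [2], and they express the limiting error moments through the transition matrix of the graph. They also try to derive this hypothesis from the motion. For a random walk on the sphere, they argue that the graph is Markov because it is determined by the current positions. For the random waypoint (RWP) model, they find an approximate fit by estimating conditional entropies in a network of three nodes.

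A function of a Markov chain need not be Markov, since earlier graphs can reveal information about positions that the present graph omits. One therefore expects the hypothesis to fail for typical models. It is much less clear what the exceptions are, and whether a suitable choice of motion can make a given link rule Markov.

### 1.1 Related work

Markovian switching remains a standard model of changing topology; see [3] for a recent example. The studies we know of that relate it to mobility concern a single link. Cika, Badiu and Coon [4] numerically evaluate the conditional mutual information of a link between two Ornstein–Uhlenbeck nodes. Hartle and Masuda [5] compute link autocorrelations for teleportation, Brownian motion, Lévy flights and walks on a graph of sites. Several of these are not geometric, which excludes a Markov link in those models. Model (1) in its general form appears in [6].

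Whether a function of a Markov chain is Markov is the classical problem of lumpability [7, 8]. Burke and Rosenblatt [7] showed that for a stationary reversible chain it reduces to a condition on one-step probabilities. Lemma 1 below is their criterion, adapted to random links. Linear algebraic criteria, including ones for higher order, are developed in [9], and random walks on cosets of finite groups are treated in [10]. Such criteria decide whether a given chain lumps. Here the state space, the motion and the link rule are all unknown, and we solve for them.

Crane [11] describes exchangeable Feller processes on graphs, and Černý and Klimovsky [12] show that finite restrictions of exchangeable Markov arrays need not be Markov. Those works start from a Markov process of graphs or arrays. Csikós et al. [13] study forbidden patterns in contact sequences of agents on a line, where the order of the agents is the hidden information. Our planar argument is similar in spirit.

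### 1.2 Contribution

The main result, Theorem 1, lists all reversible mixing models whose graph is Markov on a given number $n\ge4$ of nodes, assuming that nearby nodes can communicate. Apart from graphs that are i.i.d. in time, the only ones are the uniformly cellular models. No symmetry, smoothness or finiteness is assumed. In particular, within this class a Markov graph with any dependence in time is always a disjoint union of cliques. Multi-hop paths and random link failures are both excluded. One consequence is that the assertion about the sphere in [1, Appendix A] is incorrect: with Gaussian steps and $n\ge3$, that graph has no finite Markov order.

Theorem 2 treats slow planar motion that need not be reversible or Markov. For five or more nodes it shows that the conditional entropies examined in [1] decrease strictly at every order.

Section 2 states the problem, and Section 3 states the results. Section 4 proves Theorem 1, and Section 5 gives examples. Appendix A proves Theorem 2, and Appendix B proves the main technical lemma.

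## 2 The modeling problem

Let $S$ be a Polish space with a Borel probability measure $\mu$, and let $W:S^2\to[0,1]$ be symmetric and Borel. The processes $X_1,X_2,\dots$ are independent copies of a stationary $S$-valued process with marginal $\mu$. The labeled graph $G_n(k)$ on $\{1,\dots,n\}$ is drawn according to (1). Thus $G_2(k)$ is the state of a single link.

For a finite word $\gamma$ of graphs, let $p(\gamma)$ be the probability of seeing $\gamma$ at given consecutive times. The process $G_n$ is *Markov of order $m\ge1$* if

$$p(\alpha\gamma\beta)\,p(\gamma)=p(\alpha\gamma)\,p(\gamma\beta)\tag{2}$$

for all words $\alpha,\beta$ and all words $\gamma$ of length $m$. "Markov" alone means order one.

### 2.1 Relation to the entropy test

As in [1], put $H_i=H\big(G_n(i)\mid G_n(1),\dots,G_n(i-1)\big)$. By stationarity,

$$H_{m+1}-H_{m+2}=I\big(G_n(0);G_n(m+1)\mid G_n(1),\dots,G_n(m)\big)\ge0.\tag{3}$$

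This difference vanishes exactly when (2) holds for all $\alpha,\beta$ of length one. The test in [1] checks whether estimates of $H_i$ level off from $i=2$ onward.

## 3 Results

### 3.1 Reversible mobility

We use the following assumptions.

- **(A1)** Each node follows a Markov kernel $P$ that is reversible for $\mu$, so $P$ is self-adjoint on $L^2(\mu)$.
- **(A2)** The motion is mixing: $P^k\phi\to\int\phi\,d\mu$ in $L^2(\mu)$ for every $\phi\in L^2(\mu)$.
- **(A3)** Every point has a neighborhood $O$ such that $W>0$ on $O\times O$.

On a finite space where $\mu$ is positive, (A2) means that $P$ is irreducible and aperiodic, and (A3) means that $W(x,x)>0$.

**Definition.** The model is *uniformly cellular* if $S$ has a partition into cells $C_1,\dots,C_L$, with $2\le L<\infty$ and $\mu(C_a)=1/L$, such that the following hold almost everywhere.

1. $W(x,y)$ is $1$ if $x$ and $y$ lie in the same cell, and $0$ otherwise.
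2. For some number $\rho$ with $0<|\rho|<1$, and some permutation $\sigma$ with $\sigma^2=\mathrm{id}$,
$$P(x,C_b)=\rho\,\mathbf 1\{b=\sigma(a)\}+\frac{1-\rho}{L},\qquad x\in C_a.$$

In the basic case $\sigma=\mathrm{id}$ and $\rho>0$, a node keeps its cell with probability $\rho$ and otherwise chooses a uniform cell.

**Theorem 1.** *Assume (A1)–(A3). Let $n\ge4$, or let $n=3$ and suppose that the link process $G_2$ is not i.i.d. The following are equivalent.*

*(a) $G_n$ is Markov.*

*(b) $H_3=H_2$.*

*(c) $G_n$ is i.i.d. in time, or the model is uniformly cellular.*

*If $P$ is positive semidefinite, these are also equivalent to:*

*(d) $G_n$ is Markov of some finite order.*

*A uniformly cellular model gives a Markov graph for every number of nodes.*

Call $P$ *positive definite* if $\langle\phi,P\phi\rangle>0$ for all $\phi\ne0$. This holds if $P$ is sampled from a strongly continuous reversible semigroup. Under (A1) it also holds if nodes stay put with probability greater than $1/2$.

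**Corollary 1.** *Assume (A1)–(A3), with $P$ positive definite and $W$ not a.e. constant. For each $n\ge3$, the graph $G_n$ is Markov of some finite order if and only if the model is uniformly cellular.*

*Proof.* Put $U=W-\iint W$. Consecutive states of a link have covariance $\langle U,(P\otimes P)U\rangle>0$. Hence neither $G_2$ nor $G_n$ is i.i.d., and Theorem 1 applies. ∎

### 3.2 Slow motion in the plane

Now let $S=\mathbb R^2$ and $W(x,y)=\mathbf 1\{|x-y|\le r\}$. We replace (A1) and (A2) by the following conditions.

- **(B1)** Almost surely $|X_u(k+1)-X_u(k)|\le r/10$.
- **(B2)** There are an open disc $O$ of radius larger than $r$ and an $\eta>0$ with this property. For all $m\ge1$ and all $a,b\in O$ with $|a-b|<\eta$, both $(a,b,\dots,b)$ and $(b,\dots,b,a)$ lie in the support of the law of $(X_u(0),\dots,X_u(m))$.

**Theorem 2.** *In this planar model, assume (B1) and (B2). If $n=4$, then $H_3<H_2$, so $G_n$ is not Markov. If $n\ge5$, there are graphs $A,\Gamma,B$ such that for every $m\ge1$,*

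$$p(A\Gamma^m)>0,\qquad p(\Gamma^mB)>0,\qquad p(A\Gamma^mB)=0.\tag{4}$$

*In that case $H_2>H_3>H_4>\cdots$, and $G_n$ has no finite Markov order.*

**Remark 1.** These results do not affect the convergence theorem of [1]. They determine when its hypothesis holds exactly. For Markov motion on a finite space, the pair consisting of all node states and the graph is a finite Markov chain, and it can serve as the mode of the jump linear system.

## 4 Proof of Theorem 1

Assume (A1)–(A3). "Almost every" refers to powers of $\mu$. Write $X$ and $G_n$ for the states and the graph at time $0$. The product kernel $P_j=P^{\otimes j}$ is reversible. It is also mixing, as one checks first on product functions.

For a graph $g$ on $\{1,\dots,j\}$ and $x\in S^j$, let

$$w_g(x)=\prod_{uv\in g}W(x_u,x_v)\prod_{uv\notin g}\big(1-W(x_u,x_v)\big).$$

Call $g$ *feasible at $x$* if $w_g(x)>0$. For a function $f$ of graphs, put $\bar f=\sum_g f(g)w_g$. A function $h$ on $S^j$ is *visible* if $h(X)=F(G_j)$ almost surely for some $F$. Equivalently, for a.e. $x$ we have $h(x)=F(g)$ for every $g$ feasible at $x$.

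Let $\pi$ be the law of $G_n$, and let $Q$ be its matrix of one-step conditional probabilities on the support of $\pi$. By (A1), $Q$ is self-adjoint on $L^2(\pi)$.

**Lemma 1.** *The following are equivalent: (i) $G_n$ is Markov; (ii) $H_3=H_2$; (iii) $P_n\bar f$ is visible for every $f$. When they hold,*

$$P_n^k\bar f(X)=Q^kf(G_n)\quad\text{a.s., for all }k\ge1.\tag{5}$$

*Proof.* Clearly (i) implies (ii). Assume (ii), and put $Y=P_n\bar f(X)$, so that $\mathbb E[Y\mid G_n]=Qf(G_n)$. Given $G_n(1)$, the variables $f(G_n(0))$ and $f(G_n(2))$ are independent. By reversibility, both have conditional mean $Qf(G_n(1))$. Therefore

$$\mathbb EY^2=\langle\bar f,P_n^2\bar f\rangle=\mathbb E\big[f(G_n(0))f(G_n(2))\big]=\mathbb E\big[Qf(G_n)^2\big].$$

Hence $Y=Qf(G_n)$, which is (iii). Conditioning on $X$ gives $P_n\bar f=\overline{Qf}$, and (5) follows by induction.

Finally, the conditional mean of $f(G_n(k+1))$, given all states and graphs up to time $k$, is $P_n\bar f(X(k))$. So (iii) implies (i). ∎

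The next lemma adds a node that is almost indistinguishable from node 1. It is a version of the notion of twin points in graphon theory [14]. For a graph $g$ on $\{1,\dots,j\}$, let $g^+$ be obtained by adding node $j+1$ and joining it to node 1 and to the neighbors of node 1.

**Lemma 2.** *For each $x\in S^{j-1}$, let $d_x$ be a separable pseudometric on $S$, with $d_x(y,z)$ jointly measurable. For a.e. $(y,x)\in S^j$, every $g$ feasible at $(y,x)$, and every $\varepsilon>0$,*

$$\mu\{z:\ g^+\text{ is feasible at }(y,x,z),\ d_x(y,z)<\varepsilon\}>0.$$

*Proof.* Fix $x$. Give each $y$ a label that records which of the numbers $W(y,x_i)$ are positive and which are less than one. With $d_S$ the metric of $S$, put

$$d'(y,z)=d_x(y,z)+d_S(y,z)+\mathbf 1\{\text{the labels of }y,z\text{ differ}\}.$$

This is a separable pseudometric with measurable balls. The union of its null open balls is covered by countably many of them. Thus, for a.e. $y$, every ball about $y$ has positive measure. If $z$ lies in a small enough ball, it has the label of $y$, and $W(y,z)>0$ by (A3). Then $g^+$ is feasible at $(y,x,z)$. Fubini's theorem completes the proof. ∎

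**Lemma 3.** *If a visible function $h$ depends only on a nonempty set of coordinates, then $h(X)$ is a.s. a function of the subgraph induced on those nodes. Consequently, if $G_n$ is Markov, so is $G_j$ for $2\le j\le n$.*

*Proof.* By exchangeability and induction, it suffices to remove the last coordinate. Suppose that $h(x)=F(g')$ for a.e. $(x,z)$ and every $g'$ feasible there. Lemma 2 with $d_x=0$ gives $h(x)=F(g^+)$ for a.e. $x$ and every $g$ feasible at $x$. The second claim follows from Lemma 1(iii), applied to functions of the first $j$ nodes. ∎

For $\xi\in S^j$, put $W_\xi(y)=\prod_{i=1}^jW(\xi_i,y)$. The main step is the following dichotomy, proved in Appendix B.

**Lemma 4.** *Let $j\ge1$, and suppose that $G_{j+2}$ is Markov. Then at least one of the following holds.*

- **(I)** *Up to null sets, $S$ has a finite or countable partition into at least two cells of positive measure, and $W$ is the indicator of sharing a cell.*
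- **(II$_j$)** *For a.e. $\xi\in S^j$, the function $PW_\xi$ is a.e. constant.*

We treat the two alternatives in turn.

**Lemma 5.** *If (I) holds and $G_3$ is Markov, then either $G_n$ is i.i.d. for every $n$, or the model is uniformly cellular.*

*Proof.* Put $\kappa=\iint W\in(0,1)$, $U=W-\kappa$, and $\phi_i=P\mathbf 1_{C_i}$. By Lemmas 1 and 3, $P_2W$ is visible. It has mean $\kappa$, so for some $\lambda$,

$$\sum_i\phi_i(x)\phi_i(y)=\lambda W(x,y)+(1-\lambda)\kappa.\tag{6}$$

Regarding $U$ as an integral operator, this says that $PUP=\lambda U$.

If $\psi$ is orthogonal to every $\mathbf 1_{C_a}$, then (6) gives $\sum_i\langle\phi_i,\psi\rangle^2=0$. So $\phi_i$ has a constant value $M_{ai}$ on each cell $C_a$, and the cell of a node is a Markov chain with matrix $M$. For $a\ne b$, equation (6) gives $\sum_i(M_{ai}-M_{bi})^2=2\lambda$. If $\lambda=0$, all rows agree, and the cells and graphs are i.i.d. Assume from now on that $\lambda>0$.

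*The cells have equal mass.* Let $s(x)$ be the mass of the cell of $x$, and put $\delta=s-\kappa=U1$. Then $\int\delta=0$ and $P\delta=PUP1=\lambda\delta$. Hence

$$\lambda PU\delta=PUP\delta=\lambda U\delta.$$

By (A2), $U\delta$ is constant. Direct calculation gives $U\delta=s\delta$, whose mean is $\int\delta^2\ge0$. Since $s>0$, it follows that $\delta\ge0$, and so $\delta=0$. There are therefore $L=1/\kappa$ cells of equal mass.

*The form of $M$.* The matrix $M$ is now symmetric. By (6), $M^2$ has eigenvalues $1$ and $\lambda$, so the columns $m_1,\dots,m_L$ are linearly independent.

Apply Lemma 1 to the indicator of a triangle. It shows that $\sum_iM_{ai}M_{bi}M_{ci}$ depends only on which of $a,b,c$ are equal. Thus the tensor $\sum_im_i^{\otimes3}$ is invariant under all permutations of the $L$ coordinates.

We use the standard uniqueness argument for such tensors; compare [15]. Contraction with a vector $v$ gives $M\,\mathrm{diag}(M^Tv)M^T$. The ranges of the contractions of rank one are exactly the lines $\mathbb Rm_i$. Coordinate permutations therefore permute these lines. Each column sums to one, so they permute the columns themselves.

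Some column is not constant, and it has at most $L$ distinct rearrangements. This forces $L-1$ of its entries to be equal, and its $L$ rearrangements are then all the columns. So $M$ has the form in the definition, with $\rho\ne0$ and some permutation $\sigma$. Symmetry gives $\sigma^2=\mathrm{id}$, and (A2) gives $|\rho|<1$. ∎

**Lemma 6.** *Let $n\ge4$. If $G_n$ is Markov and (II$_j$) holds for $1\le j\le n-2$, then $G_n$ is i.i.d.*

*Proof.* For an edge set $E$, let $f_E(g)=\mathbf 1\{g\supseteq E\}$. Then $\bar f_E=\prod_{uv\in E}W(x_u,x_v)$. If node $u$ has degree at most $n-2$ in $E$, the hypothesis shows that $P_n\bar f_E$ does not depend on $x_u$.

A function of the subgraph on $n-1$ given nodes is a combination of functions $f_E$ in which all degrees are at most $n-2$. So $Q$ maps it to a constant. If $E$ is not the complete graph $K_n$, some node has degree at most $n-2$. By (5) and Lemma 3, $Qf_E$ then depends only on the subgraph on the other nodes. Hence

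$$Q^2f_E\text{ is constant for every }E\ne K_n.\tag{7}$$

Suppose that $G_n$ is not i.i.d. Then $QF=\theta F$ for some $\theta\ne0$ and some nonzero $F\in L^2(\pi)$ of mean zero. By (7), $F$ is orthogonal to $f_E$ for all $E\ne K_n$. Inclusion–exclusion gives a constant $c\ne0$ such that

$$\pi(g)F(g)=c\,(-1)^{|g|}\quad\text{for every graph }g,$$

where $|g|$ is the number of edges. So every graph has positive probability, and $F$ changes sign whenever one edge is changed.

By (5), $F(G_n)=\theta^{-1}P_n\bar F(X)$. Two graphs that differ in one edge are therefore almost never feasible at the same point. Thus $W\in\{0,1\}$ a.e., and we may replace $W$ by $\mathbf 1\{W>0\}$, which preserves (A3). Let $g(x)$ be the unique graph feasible at $x$. The same identity shows that

$$t\mapsto F\big(g(x',t)\big)\text{ lies in the range of }P,\quad\text{for a.e. }x'\in S^{n-1}.\tag{8}$$

Choose $x=(x_1,\dots,x_{n-2})$ such that $g(x)$ is complete and the set

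$$D=\{t:\ W(x_2,t)=0,\ W(x_i,t)=1\text{ for }i\ne2\}$$

has positive measure. Such $x$ form a set of positive measure, since every graph occurs. We may therefore avoid the exceptional sets of Lemma 2, of (8), and of (II$_j$) for all subtuples of $x$.

Apply Lemma 2 with the pseudometric $\|W(y,\cdot)-W(z,\cdot)\|_2$. The set $D'$ of points linked to every $x_i$ has positive measure. It contains points $z_l$ such that (8) holds at $x'=(x,z_l)$ and $W(z_l,\cdot)\to W(x_1,\cdot)$ in $L^2$. There is a fixed function $\Psi$ on $\{0,1\}^{n-1}$ with

$$F\big(g(x,z_l,t)\big)=\Psi\big(W(x_1,t),\dots,W(x_{n-2},t),W(z_l,t)\big).$$

These functions of $t$ converge in $L^2$ to

$$\phi(t)=\Psi\big(W(x_1,t),\dots,W(x_{n-2},t),W(x_1,t)\big).$$

By (8), $\phi$ is orthogonal to $\ker P$, as are the constants. On the other hand, $\phi$ is a combination of $1$ and the functions $W_\xi$, with $\xi$ a subtuple of $x$. So $P\phi$ is constant, and $\phi-\int\phi$ lies in $\ker P$. It follows that $\phi$ is a.e. constant.

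But $\phi=F(K_n)$ on $D'$, while on $D$ it is the value of $F$ at $K_n$ minus one edge. These values have opposite signs, a contradiction. ∎

The last lemma uses the familiar description of Markov order by ranks; compare [9].

**Lemma 7.** *If $P$ is positive semidefinite and $G_n$ is Markov of order $m$, then it is Markov of order one.*

*Proof.* Define self-adjoint operators $T_g=P_n^{1/2}w_gP_n^{1/2}$, where $w_g$ acts by multiplication. For a word $\gamma$, let $T_\gamma$ be the corresponding product, so that $p(\gamma)=\langle1,T_\gamma1\rangle$. Restrict these operators to the closed span of all vectors $T_\gamma1$, including $1$. This space is invariant, and

$$p(\alpha\gamma\beta)=\langle T_{\alpha'}1,\,T_\gamma T_\beta1\rangle,$$

where $\alpha'$ is $\alpha$ reversed.

Take $\gamma=g^m$. If $p(\gamma)=0$, all these numbers vanish. Otherwise they factor by (2). In either case $T_g^m$ has rank at most one. A self-adjoint operator has the same kernel as its powers, so $T_g$ also has rank at most one. This gives (2) for $\gamma=g$. ∎

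**Proof of Theorem 1.** Lemma 1 gives the equivalence of (a) and (b), and Lemma 7 gives the claim about (d).

Assume (a). By Lemmas 3 and 4, either (I) holds, or (II$_j$) holds for all $1\le j\le n-2$. In the first case Lemma 5 gives (c). In the second case Lemma 6 gives (c) when $n\ge4$. When $n=3$, condition (II$_1$) makes $P_2W$ constant. Then $G_2$ is i.i.d., which was excluded.

Conversely, an i.i.d. sequence is Markov. In a uniformly cellular model, relabel the cells at time $k$ by $\sigma^k$. The labels of the nodes are then independent Markov chains with transition probabilities $\rho\mathbf 1\{a=b\}+(1-\rho)/L$. These probabilities are invariant under all permutations of the labels. The graph records exactly the orbit of the vector of labels under those permutations. Hence it is Markov for every $n$. ∎

## 5 Examples

### 5.1 Random walk on the sphere

As in [1], let $X_u(k+1)$ be the radial projection of $X_u(k)+\Delta_u(k)$ onto the unit sphere in $\mathbb R^3$. Take the $\Delta_u(k)$ to be i.i.d. $N(0,s^2I)$ with $s>0$. The transition density is proportional to

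$$\int_0^\infty t^2e^{-t^2/(2s^2)}e^{t\langle x,y\rangle/s^2}\,dt=\sum_{i\ge0}a_i\langle x,y\rangle^i,\qquad a_i>0.$$

It is symmetric and bounded away from zero, so (A1) and (A2) hold. The quadratic form of $P$ is proportional to $\sum_ia_i\|\int\phi(x)x^{\otimes i}d\mu\|^2$. This vanishes only for $\phi=0$, because polynomials are dense.

Let nodes within geodesic distance $r\in(0,\pi)$ be linked with probability $q\in(0,1]$. An induced path on three nodes has positive probability, so the model is not cellular. By Corollary 1, the graph has no finite Markov order for any $n\ge3$.

### 5.2 The RWP model

Take the stationary RWP model [16] in a bounded convex region that contains a disc of radius larger than $r$. Let speeds lie in $[v_{\min},v_{\max}]$ with $v_{\min}>0$, let the pause time be fixed, and let the sampling period be $\tau$. Assume that there are no link failures. Condition (B1) holds when $v_{\max}\tau\le r/10$.

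To check (B2), put $\eta=v_{\min}\tau/2$, and fix $a,b$ as in (B2) and a small $\varepsilon>0$. With positive probability, the node is within $\varepsilon$ of $a$ at time $0$ and is heading for a waypoint within $\varepsilon$ of $b$. It then arrives before time $\tau$. With positive probability, any prescribed number of further waypoints alternate between two separated discs inside the $\varepsilon$-ball about $b$. This keeps the node in that ball until time $m\tau$. The reversed path is covered because the law of the RWP trajectory is invariant under time reversal.

Thus Theorem 2 applies. For the range $100$ m and top speed $50$ m/s of the 100-node example in [1], it suffices that $\tau\le0.2$ s.

### 5.3 Role of the hypotheses

*Two nodes are not enough.* On the sphere with a range rule, let a node stay put with probability $\rho\in(0,1)$ and otherwise jump to a uniform point. This is the teleportation dynamics of [5]. A link is retained with probability $\rho^2$ and otherwise redrawn, so $G_2$ is Markov. By Corollary 1, $G_3$ has no finite order. A test on one link therefore cannot certify the hypothesis for the network.

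*None of (A1)–(A3) can be omitted.* On $\{0,1,2,\dots\}$, let $W=\mathbf 1\{x=y\}$, and let a node move from $x$ to $x+1$ or to $0$ with probability $1/2$ each. At each step, a uniformly random set of nodes leave their cliques and form a new one. The graph is Markov for all $n$, but it is neither i.i.d. nor uniformly cellular. Only reversibility fails. For (A2), take static nodes with a range rule. For (A3), replace $W$ by $1-W$ in a uniformly cellular model.

*The i.i.d. alternative depends on $n$.* For $N\ge4$, let $S=\{0,1\}^N\sqcup\{1,\dots,N\}$ with the uniform measure. Put $W=1$ within each part and $W(x,i)=x_i$ between the parts. Let $\chi(x)=(-1)^{\sum_ix_i}$ on the cube and $\chi=0$ elsewhere, and put

$$P(x,y)=\frac{1+\chi(x)\chi(y)}{|S|}.$$

Then (A1)–(A3) hold. The function $W_\xi$ is orthogonal to $\chi$ exactly when $\xi$ omits one of $1,\dots,N$. So (II$_j$) holds for $j<N$ and fails for $j=N$. For $n\le N$, every $P_n\bar f_E$ is constant, and $G_n$ is i.i.d. Since (I) fails, Lemmas 3 and 4 show that $G_n$ is not Markov for $n\ge N+2$.

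## 6 Summary

For independent nodes with a common reversible mixing motion, where nearby nodes can communicate, a Markov topology on four or more nodes is either i.i.d. or uniformly cellular. For slow planar motion satisfying (B1) and (B2), five nodes exclude every finite Markov order.

Both theorems concern the exact Markov property. They do not bound the error made by fitting a Markov chain and using it in the variance formulas of [1]. Theorem 1 leaves open the case of three nodes with an i.i.d. link process. We also have no classification for irreversible motion, where Section 5.3 shows that further examples exist.

## Appendix A: Proof of Theorem 2

Scale so that $r=1$, and center $O$ at the origin. By (B1), the difference of two positions changes by at most $1/5$ per step.

Suppose that $(a_u)$ and $(b_u)$ are configurations in $O$, with $|a_u-b_u|<\eta$ for all $u$ and with no distance equal to one. Their graphs $A$ and $\Gamma$ are stable under small perturbations. Independence and (B2) then give

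$$p(A\Gamma^m)>0\quad\text{and}\quad p(\Gamma^mA)>0\qquad\text{for all }m\ge1.\tag{9}$$

**Four nodes.** Place the nodes on the unit circle with consecutive angles $\pi/3+\varepsilon$, for small $\varepsilon>0$. This gives the empty graph $\Gamma$. Angles $\pi/3-\varepsilon$ give the path $A$ with vertex order $1,2,3,4$. Its complement $B$ is also a path. By (9) and relabeling, $p(A\Gamma)$ and $p(\Gamma B)$ are positive.

If $A\Gamma B$ occurred, all six distances at the middle time would lie in $(1,6/5]$. But among four points in the plane, some three form an angle of at least $90^\circ$. One distance would then exceed $\sqrt2>6/5$. So $p(A\Gamma B)=0$, and $H_3<H_2$ by (3).

**Five or more nodes.** Call nodes $1,\dots,4$ *leaves* and the others *hubs*. Put the hubs at the origin. Put the leaves at radius $1-\varepsilon^2$ and at the angles

$$0,\qquad \pi/3+\varepsilon,\qquad-(\pi/3+\varepsilon),\qquad\pi.$$

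For small $\varepsilon>0$, the resulting graph $\Gamma$ has every edge except those between leaves.

Now use radius $1+\varepsilon^2$ and replace $\pi/3+\varepsilon$ by $\pi/3-\varepsilon$. The resulting graph $A$ consists of the clique of hubs and the edges $12$ and $13$. Obtain $B$ from $A$ by exchanging the labels 3 and 4. This exchange fixes $\Gamma$, so (9) gives the two inequalities in (4).

Suppose that $A\Gamma^mB$ occurs at times $0,\dots,m+1$. For each leaf, put $q_i=X_i-X_5$. At times $1,\dots,m$ we have $|q_i|\le1$ and $|q_i-q_j|>1$ for $i\ne j$, so $q_i\ne0$. The angle $\varphi_{ij}$ between $q_i$ and $q_j$ satisfies

$$\cos\varphi_{ij}<\frac{|q_i|^2+|q_j|^2-1}{2|q_i||q_j|}\le\frac{|q_i|}{2}.\tag{10}$$

The second inequality is equivalent to $|q_i|^2(1-|q_j|)\le1-|q_j|^2$. Thus all angles exceed $60^\circ$, and the leaves have a cyclic order around node 5.

At time 1, the preceding graph $A$ forces $|q_i|>4/5$ for every leaf. It also forces $|q_1-q_2|\le6/5$ and $|q_1-q_3|\le6/5$. Leaves that are opposite in the cyclic order make an angle above $120^\circ$, so their distance exceeds $4\sqrt3/5>6/5$. Hence leaf 4 is opposite leaf 1 at time 1. In the same way, $B$ forces leaf 3 to be opposite leaf 1 at time $m$. We reach a contradiction by showing that the cyclic order cannot change from time $k$ to time $k+1$ when both graphs are $\Gamma$.

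A vector of length $s>1/5$ that changes by at most $1/5$ turns by at most $\arcsin(1/(5s))$. At time $k$, at least three leaves have $|q_i|>1/2$. Choose three such leaves and call them *outer*. Each turns by less than $30^\circ$.

Rotate each direction at a constant rate along the shorter arc from its old value to its new one. Two directions can meet only if their relative rotation exceeds $120^\circ$, since they start and end more than $60^\circ$ apart. So the outer leaves keep their cyclic order. If the remaining leaf has $|q_i|>1/5$ at either time, it turns by less than $90^\circ$, and all four leaves keep their order.

Otherwise that leaf has $|q_i|\le1/5$ at both times. The outer leaves then have length above $4/5$, so each turns by less than $15^\circ$. They divide the circle of directions into three arcs, each longer than $60^\circ$. By (10), at either time the arc that contains the remaining leaf is longer than $2\arccos(1/10)>168^\circ$. The other two arcs at time $k$ are therefore shorter than $132^\circ$, and at time $k+1$ they are shorter than $162^\circ$. So the remaining leaf stays in the same arc.

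This proves (4). By (2) and (3), the other claims follow. ∎

## Appendix B: Proof of Lemma 4

Write a point of $S^{j+2}$ as $(y,x,z)$ with $x\in S^j$. For $k\ge1$, define the bounded Borel functions

$$V_k(\xi,y)=P^kW_\xi(y),$$

$$\Lambda_k(x;y,z)=\int P_j^k(x,d\xi)\,V_k(\xi,y)V_k(\xi,z),$$

$$\Delta_k(x;y,z)=\int P_j^k(x,d\xi)\,\big(V_k(\xi,y)-V_k(\xi,z)\big)^2.$$

Write $y\approx z$ if $V_k(\cdot,y)=V_k(\cdot,z)$ a.e. for every $k\ge1$. This is a Borel equivalence relation. We will show that the link between two nodes determines whether their states are equivalent.

**Step 1: $\Delta_k$ is visible and vanishes on twins.** Let $f$ indicate that nodes $1$ and $j+2$ are both linked to all the other $j$ nodes. Then $\bar f=W_x(y)W_x(z)$ and $P_{j+2}^k\bar f=\Lambda_k$. By (5), there is a function $R_k$ such that

$$\Lambda_k(x;y,z)=R_k(g)\quad\text{for a.e. }(y,x,z)\text{ and every feasible }g.\tag{11}$$

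For fixed $x$, the function $\Delta_k(x;y,z)^{1/2}$ is a separable pseudometric, because it is a distance in the separable space $L^2(P_j^k(x,\cdot))$. Moreover,

$$|\Lambda_k(x;y,z)-\Lambda_k(x;y,y)|\le\Delta_k(x;y,z)^{1/2}.$$

Apply Lemma 2 with this pseudometric, choose $z$ outside the exceptional set of (11), and let $\varepsilon\to0$. For a.e. $(y,x)$ and every graph $h$ feasible there, we obtain

$$\Lambda_k(x;y,y)=R_k(h^+).$$

For a graph $g$ on $j+2$ nodes, let $g_y$ be obtained by deleting node $j+2$. Let $g_z$ be obtained by deleting node 1 and renaming node $j+2$ as 1. Expanding the square gives, for a.e. $(y,x,z)$ and every feasible $g$,

$$\Delta_k(x;y,z)=D_k(g):=R_k(g_y^+)+R_k(g_z^+)-2R_k(g).\tag{12}$$

If $g=h^+$, then $g_y=g_z=h$. Hence $D_k(h^+)=0$.

**Step 2: removing the dependence on $x$.** We claim that for a.e. $(y,x,z)$,

$$y\approx z\iff\Delta_k(x;y,z)=0\text{ for all }k\ge1.\tag{13}$$

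The forward implication follows by integrating over $x$, since $\mu^j$ is invariant.

For the converse, put

$$C_{yz}=\{x:\Delta_k(x;y,z)=0\text{ for all }k\},\qquad\mathcal R=\{(y,z):\mu^j(C_{yz})>0\}.$$

The triples with $x\in C_{yz}$ and $(y,z)\notin\mathcal R$ form a null set. It therefore suffices to show that $y\approx z$ for a.e. pair in $\mathcal R$.

Fix a pair in $\mathcal R$, and write $C=C_{yz}$. Integrating $\Delta_k$ over $C$ and using reversibility gives

$$\int P_j^k\mathbf 1_C(\xi)\,\big(V_k(\xi,y)-V_k(\xi,z)\big)^2\,\mu^j(d\xi)=0.\tag{14}$$

Let $Z_k=\{P_j^k\mathbf 1_C=0\}$. By mixing, $\mu^j(Z_k)\to0$. We also have $Z_{k+2}\subseteq Z_k$ up to a null set. To see this, put $\phi=P_j^k\mathbf 1_C$ and $\psi=\phi\mathbf 1_{Z_{k+2}}$. Then $0\le\psi\le\phi$, and

$$0=\langle\psi,P_j^2\phi\rangle\ge\langle\psi,P_j^2\psi\rangle=\|P_j\psi\|^2\ge\Big(\int\psi\Big)^2,$$

so $\psi=0$. Thus a.e. $\xi$ belongs to only finitely many $Z_k$. By (14) and Fubini's theorem, for a.e. $\xi$ and a.e. $(y,z)\in\mathcal R$,

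$$P^kW_\xi(y)=P^kW_\xi(z)\quad\text{for all sufficiently large }k.\tag{15}$$

Fix such a $\xi$. Let $\mathcal R_l$ be the set of pairs in $\mathcal R$ for which this equality holds for all $k\ge l$. The space

$$\{\phi\in L^2(\mu):\ \phi(y)=\phi(z)\text{ for a.e. }(y,z)\in\mathcal R_l\}$$

is closed. It contains $q(P)W_\xi$ for every polynomial $q(t)$ divisible by $t^l$. By the Stone–Weierstrass theorem, such polynomials approximate $t^k$ uniformly on $[-1,1]$ for each $k\ge1$. Since $P$ is a self-adjoint contraction, the space contains $P^kW_\xi$ for every $k\ge1$.

The sets $\mathcal R_l$ cover almost all of $\mathcal R$. So the equality in (15) holds for all $k\ge1$, and Fubini's theorem proves (13).

**Step 3: conclusion.** By (12) and (13), almost surely

$$\mathbf 1\{X_1\approx X_{j+2}\}=\mathbf 1\{D_k(G_{j+2})=0\text{ for all }k\}.$$

The left side depends on two coordinates only. By Lemma 3, it equals $e(\ell)$ for some $e:\{0,1\}\to\{0,1\}$, where $\ell$ is the state of the link between those two nodes.

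By Lemma 2, some graph of the form $h^+$ has positive probability. On this graph $\ell=1$ and every $D_k$ vanishes. Therefore $e(1)=1$.

If $e(0)=1$, or if $\ell=1$ almost surely, then $y\approx z$ for a.e. pair. Fubini's theorem then gives (II$_j$).

Otherwise $\ell=\mathbf 1\{X_1\approx X_{j+2}\}$ almost surely, so $W(y,z)=\mathbf 1\{y\approx z\}$ a.e. By (A3), $\int W(y,z)\,\mu(dz)>0$ for every $y$ in the support of $\mu$. Hence almost every point lies in an equivalence class of positive measure. There are at most countably many such classes. There are at least two, because $\ell=0$ has positive probability. This is (I). ∎
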